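# BEYOND NONNEGATIVE WEIGHTS: A SHORT PROOF OF LOGIC'S UNREACHABILITY PROPOSITION VIA A SUM OF SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-task learning can combine task gradients along one trajectory, or train one copy per task and average the results. The central theoretical result behind LOGIC separates the two. If the task Hessian–gradient products are linearly independent, then no schedule of nonnegative task weights, chosen independently of the step size, reproduces to second order a nontrivial average of copies trained for at least two gradient steps. The original proof matches two orders of a Taylor expansion and then analyzes the supports of the weights. We replace both stages with one elementary fact: real numbers that sum to zero have a nonpositive sum of pairwise products. The resulting proof takes two short paragraphs, and it also covers weights of either sign and schedules of any length. Weights that depend on the step size can defeat the original hypotheses, as we show by example. For bounded weights of that kind, the same argument gives an explicit gap under Lipschitz Hessians and a stronger independence condition.

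## 1 INTRODUCTION

Many multi-task optimizers move a single parameter vector along a weighted sum of task gradients, revising the weights as training proceeds (Sener & Koltun, 2018; Liu et al., 2021). LOGIC (Anonymous, 2026), which we call *the source*, lets each task train its own copy and steers the shared model toward their weighted centroid. It is natural to ask whether a well-chosen weight schedule could reach that centroid without the copies.

The source's main theoretical result, its Proposition 4, says that a schedule cannot do so to second order in the step size, provided the Hessian–gradient products are linearly independent. Its proof has three stages. It expands both methods, extracts $K+K^2$ equations on the weights of the $K$ tasks, and uses nonnegativity in a case analysis of which tasks may be active at which steps.

We keep only the expansion. A single linear functional turns the second-order term of the trajectory into *minus* a sum of squares and that of the centroid into a *positive* sum of squares, so the two terms differ. Our contributions are as follows:

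- **A shorter proof at full strength.** Proposition 1 proves the source's result with no first-order matching, no system of equations and no case analysis.
- **Signed weights and longer schedules.** Under the same independence hypothesis, the proof covers negative weights, which the source leaves open, and any number of steps. It also shows that averaging fewer trajectories than there are active tasks cannot suffice (Corollary 1.1).
- **The role of the step size.** Like the source's proof, ours holds the weights fixed as the step size tends to zero. This restriction is necessary under the source's hypotheses (Appendix A.3). For bounded weights it can be lifted if the Hessians are Lipschitz and the products remain independent modulo the gradients (Appendix A.2).

## 2 RELATED WORK

**Expansions of Averaged Trajectories.** Second-order expansions of several gradient steps are standard. They appear in analyses of Reptile (Nichol et al., 2018), federated averaging (Dandi et al., 2021; Lim et al., 2025) and task arithmetic (Zhou et al., 2025). The first paragraph of our proof is this calculation, and we claim no novelty for it.

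The closest work is the source, which contains the only earlier proof of the proposition that we know. For *constant* weights, its Corollary 4.1 observes that a rank-one coefficient matrix cannot be diagonal with two positive entries. Our argument can be seen as extending that observation to all schedules. For varying weights, the source instead argues that all active steps must use one and the same task. That inference overlooks schedules with only one nonzero step, a case that its diagonal equations easily exclude.

**Iterated Sums and Signatures.** The identity we use, $(\sum_t x_t)^2=\sum_t x_t^2+2\sum_{s<t}x_sx_t$, is the simplest quasi-shuffle relation for the iterated-sums signature. Diehl et al. (2020) develop these relations and show that not every formal signature is realized by a time series. The continuous analogue is classical: the symmetric part of a path's signature matrix has rank at most one, while averages of signatures need not obey this constraint (see Améndola et al., 2019). The underlying obstruction therefore belongs to that literature. Our contribution is to apply it to this problem, and the proofs below use no result from these papers.

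## 3 THE PROPOSED PROOF

**Setup and notation.** Fix losses $\mathcal L_1,\dots,\mathcal L_K$ on $\mathbb R^n$ and a starting point $\theta$. Let $g_k$ and $H_k$ be the gradient and Hessian of $\mathcal L_k$ at $\theta$. For $w\in\mathbb R^K$, write $\mathcal L_w=\sum_k w_k\mathcal L_k$, $g_w=\sum_k w_kg_k$ and $H_w=\sum_k w_kH_k$.

A *schedule* is a finite sequence $w(0),\dots,w(N-1)\in\mathbb R^K$. With step size $\eta>0$, it generates the trajectory

$$\psi(0)=\theta,\qquad \psi(t+1)=\psi(t)-\eta\,\nabla\mathcal L_{w(t)}(\psi(t)).$$

The task copy $\theta_k(T)$ is the endpoint of $T$ steps with $w(t)$ equal to the $k$-th basis vector. For a fixed probability vector $\hat c$, the centroid is $\bar\theta(T)=\sum_k\hat c_k\theta_k(T)$. We label the tasks so that $\hat c_1\ge\hat c_2\ge\cdots$.

**Assumptions.**

(A1) Every $\mathcal L_k$ is twice continuously differentiable near $\theta$.

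(A2) $T\ge2$, and $\hat c$ has at least two nonzero entries, so that $\hat c_2>0$.

(A3) The $K^2$ vectors $H_kg_j$ are linearly independent.

All three are among the hypotheses of the source's Proposition 4. That proposition is the case $N=T$, $w_k(t)\ge0$ of the following.

**Proposition 1 (second-order unreachability).** *Assume (A1)–(A3). For every schedule of real weights not depending on $\eta$, of any length $N$, the difference $\psi(N)-\bar\theta(T)$ is not $o(\eta^2)$ as $\eta\to0$.*

**Proof.** *Expansion.* Put $a_t=\sum_{s<t}g_{w(s)}$. The estimate $\psi(t)=\theta-\eta a_t+o(\eta)$ holds at $t=0$. Whenever it holds, (A1) gives

$$\nabla\mathcal L_{w(t)}(\psi(t))=g_{w(t)}-\eta H_{w(t)}a_t+o(\eta),$$

so it also holds at $t+1$. Summing the steps,

$$\psi(N)=\theta-\eta a_N+\eta^2b+o(\eta^2),\qquad b=\sum_{0\le s<t<N}H_{w(t)}g_{w(s)}. \tag{1}$$

Applying (1) to each copy shows that the $\eta^2$ coefficient of $\bar\theta(T)$ is $\bar b=\binom T2\sum_k\hat c_kH_kg_k$. It suffices to prove $b\ne\bar b$.

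*Separation.* Choose a unit vector $v\in\mathbb R^K$, supported on the first two coordinates and orthogonal to $\sum_tw(t)$. This is possible because we impose one linear condition on a plane. The numbers $x_t=\langle v,w(t)\rangle$ then sum to zero. By (A3), there is a linear functional $\ell$ with $\ell(H_kg_j)=v_kv_j$ for all $k,j$. Hence

$$\ell(b)=\sum_{s<t}x_sx_t=\frac12\Big(\sum_tx_t\Big)^2-\frac12\sum_tx_t^2\le0,\qquad \ell(\bar b)=\binom T2\sum_k\hat c_kv_k^2\ge\binom T2\hat c_2>0. \tag{2}$$

Thus $b\neq\bar b$. □

**Reading.** The vector $v$ is a contrast between two tasks along which the schedule makes no net progress. A single trajectory must undo every move it makes along that contrast, so its steps are negatively correlated overall. Each copy repeats the same move $T$ times, so its steps are positively correlated, and averaging the copies preserves that sign.

**Corollary 1.1 (one trajectory per active task).** *Assume (A1)–(A3), and let $\hat c$ have $m$ nonzero entries. No convex combination of fewer than $m$ trajectory endpoints equals $\bar\theta(T)+o(\eta^2)$, if the schedules and the combination do not depend on $\eta$.*

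**Proof.** Choose the unit vector $v$ supported on the first $m$ coordinates and orthogonal to the total weight $\sum_t w(t)$ of each schedule. There are fewer than $m$ conditions, so $v$ exists. As in (2), $\ell$ is nonpositive on the second-order coefficient of every trajectory, and hence on their convex combination. On the other hand, $\ell(\bar b)\ge\binom T2\hat c_m>0$. □

The centroid itself uses $m$ trajectories, so this count is optimal.

## 4 DISCUSSION

The separation between one trajectory and an average of copies does not depend on the signs of the weights or on a limited step budget. Under (A1)–(A3), the second-order term alone is out of reach, whether or not the first-order terms agree. The sign restriction is worth removing, because some aggregation rules, such as IMTL-G, can leave the cone generated by the task gradients (Hu et al., 2026).

Rules that recompute their weights from the current iterate generally make those weights depend on $\eta$. They need the additional hypotheses of Appendix A.2. All our results concern deterministic gradient steps from a common starting point with fixed centroid weights. They do not cover momentum or Adam, and they do not say that the centroid is a better solution.

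## REFERENCES

Carlos Améndola, Peter Friz, and Bernd Sturmfels. Varieties of signature tensors. *Forum of Mathematics, Sigma*, 7, 2019. arXiv:1804.08325.

Anonymous. Beyond gradient conflict: Multi-task landscape-based optimization via geometric independent-task confluence, 2026. Under review at ICLR 2027.

Yatin Dandi, Luis Barba, and Martin Jaggi. Implicit gradient alignment in distributed and federated learning, 2021. arXiv:2106.13897.

Joscha Diehl, Kurusch Ebrahimi-Fard, and Nikolas Tapia. Time-warping invariants of multidimensional time series. *Acta Applicandae Mathematicae*, 170, 2020. arXiv:1906.05823.

Zeou Hu, Kelvin Ho, and Yaoliang Yu. A unified framework for gradient aggregation in multi-objective optimization, 2026. arXiv:2605.30452.

Jinwoo Lim, Suhyun Kim, and Soo-Mook Moon. Convergence analysis of federated learning methods using backward error analysis, 2025. arXiv:2503.03139.

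Bo Liu, Xingchao Liu, Xiaojie Jin, Peter Stone, and Qiang Liu. Conflict-averse gradient descent for multi-task learning. In *Adv. Neural Inform. Process. Syst.*, 2021.

Alex Nichol, Joshua Achiam, and John Schulman. On first-order meta-learning algorithms, 2018. arXiv:1803.02999.

Ozan Sener and Vladlen Koltun. Multi-task learning as multi-objective optimization. In *Adv. Neural Inform. Process. Syst.*, 2018.

Luca Zhou, Daniele Solombrino, Donato Crisostomi, Maria Sofia Bucarelli, Giuseppe A. D'Inverno, Fabrizio Silvestri, and Emanuele Rodolà. On task vectors and gradients, 2025. arXiv:2508.16082.

## A APPENDIX

**Purpose and roadmap.** The proof of Proposition 1 is complete as given and uses nothing below. Appendix A.1 bounds the remainder in (1), which recovers the source's companion result on constant weights (its Proposition 3). Appendix A.2 treats weights that depend on the step size, and Appendix A.3 shows why they require an extra hypothesis.

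**Additional assumption.** Appendices A.1 and A.2 use the source's quantitative smoothness conditions.

(A4) On a convex region containing $\theta$ and all iterates considered, every $\mathcal L_k$ has gradient norm at most $G$ and an $L$-Lipschitz Hessian of operator norm at most $\beta$.

Write $C=G(LG+\beta^2)$, $\bar g=g_{\hat c}$ and $\bar H=H_{\hat c}$.

### A.1 THE SIZE OF THE REMAINDER

**Proposition 2 (explicit remainder).** *Under (A4), every schedule with $\sum_t\|w(t)\|_1\le B$ satisfies*

$$\|\psi(N)-\theta+\eta a_N-\eta^2b\|\le\tfrac16C\eta^3B^3.$$

**Proof.** We follow the source's estimate, allowing general weights. Put $m_t=\|w(t)\|_1$, $B_t=\sum_{s<t}m_s$ and $h_t=\psi(t)-\theta$. Comparing left Riemann sums with integrals gives $\sum_{s<t}m_sB_s^p\le B_t^{p+1}/(p+1)$ for $p=1,2$. Therefore

$$\|h_t\|\le\eta GB_t,\qquad \|h_t+\eta a_t\|\le\eta\sum_{s<t}m_s\beta\|h_s\|\le\tfrac12\eta^2\beta GB_t^2.$$

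Taylor's theorem now yields

$$\|\nabla\mathcal L_{w(t)}(\psi(t))-g_{w(t)}+\eta H_{w(t)}a_t\|\le m_t\Big(\tfrac L2\|h_t\|^2+\beta\|h_t+\eta a_t\|\Big)\le\tfrac12C\eta^2m_tB_t^2.$$

Multiply by $\eta$ and sum over $t<N$. □

**Corollary 2.1 (constant weights).** *Assume (A4). Let $\psi_w$ be the trajectory of a constant probability vector $w$, and set $D=\sum_k\hat c_kH_kg_k-\bar H\bar g$.*

*(a) Each with an error of norm at most $\frac16C\eta^3T^3$,*

$$\bar\theta(T)\approx\theta-\eta T\bar g+\eta^2\bar b,\qquad \psi_w(T)\approx\theta-\eta Tg_w+\eta^2\tbinom T2H_wg_w.$$

*(b) $\|\bar\theta(T)-\psi_{\hat c}(T)-\eta^2\binom T2D\|\le\frac13C\eta^3T^3$. If the $g_k$ are linearly independent, then $\hat c$ is the only $w$ with $g_w=\bar g$.*

*(c) $D=\sum_k\hat c_k(H_k-\bar H)(g_k-\bar g)$, which vanishes if all gradients or all Hessians agree. Moreover, $\|D\|\le\beta\big(\sum_k\hat c_k\|g_k-\bar g\|^2\big)^{1/2}$.*

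**Proof.** *(a)* Apply Proposition 2 with $B=T$ to $\psi_w$ and to each copy, then average over the copies.

*(b)* Subtract the expansions at $w=\hat c$. Uniqueness follows from $g_w-\bar g=\sum_k(w_k-\hat c_k)g_k$.

*(c)* By definition, $D=\sum_k\hat c_kH_k(g_k-\bar g)$. The norm bound follows from the triangle and Cauchy–Schwarz inequalities. Since $\sum_k\hat c_k(g_k-\bar g)=0$, we may replace each $H_k$ by $H_k-\bar H$. □

### A.2 WEIGHTS THAT DEPEND ON THE STEP SIZE

Let $P$ be the orthogonal projection onto $\mathrm{span}\{g_1,\dots,g_K\}^\perp$, and define

$$\sigma=\min_{X\in\mathbb R^{K\times K},\ \|X\|_F=1}\Big\|\sum_{k,j}X_{kj}PH_kg_j\Big\|.$$

Then $\sigma>0$ exactly when the products $H_kg_j$ are linearly independent modulo the gradients.

**Proposition 3 (a gap at finite step size).** *Assume (A2), (A4) and $\sigma>0$. For every $\eta>0$ and every real schedule with $\sum_t\|w(t)\|_1\le B$,*

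$$\|\psi(N)-\bar\theta(T)\|\ge\sigma\hat c_2\binom T2\eta^2-\tfrac16C(B^3+T^3)\eta^3.$$

**Proof.** Choose $v$ as in Proposition 1, and define $\ell$ on the span of the projected products by $\ell(PH_kg_j)=v_kv_j$. For $z=\sum_{k,j}X_{kj}PH_kg_j$, we have

$$|\ell(z)|=|v^\top Xv|\le\|X\|_F\le\|z\|/\sigma.$$

Calculation (2) gives $\ell(P\bar b-Pb)\ge\binom T2\hat c_2$, so $\|P(\bar b-b)\|\ge\sigma\hat c_2\binom T2$. Now apply $P$ to $\psi(N)-\bar\theta(T)$. It annihilates both first-order terms and does not increase norms, and Proposition 2 bounds the two remainders. □

**Reading.** The inequality holds separately for each step size and each realized schedule. The weights may therefore depend on $\eta$, on the iterates, or on full knowledge of the losses. As long as $B$ and $C$ stay bounded as $\eta\to0$, the gap is at least a positive multiple of $\eta^2$ for small $\eta$.

### A.3 WHY SUCH WEIGHTS NEED AN EXTRA HYPOTHESIS

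The source equates the coefficients of $\eta$ and $\eta^2$ separately, which presupposes that the weights do not depend on $\eta$. Without that convention its statement fails, even for nonnegative weights and strongly convex quadratics.

**Example.** Take $n=4$, $K=T=N=2$, $\theta=0$ and $\hat c=(\frac12,\frac12)$. Let $J$ be the symmetric matrix exchanging $e_1\leftrightarrow e_3$ and $e_2\leftrightarrow e_4$, and set

$$\mathcal L_k(z)=\langle e_k,z\rangle+\tfrac12z^\top H_kz,\qquad H_1=J+2I,\qquad H_2=J+3I.$$

The gradients $g_j=e_j$ are linearly independent. So are the four products $H_1g_j=2e_j+e_{j+2}$ and $H_2g_j=3e_j+e_{j+2}$. Here $D=\frac14(H_1-H_2)(g_1-g_2)=\frac14(e_2-e_1)$, and exactly

$$\bar\theta(2)=-2\eta\bar g+\eta^2(\bar H\bar g+D).$$

For $0<\eta\le2$, choose the probability vectors $w(0)=(\frac12,\frac12)$ and $w(1)=(\frac12+\frac\eta4,\frac12-\frac\eta4)$. Then $\psi(1)=-\eta\bar g$, $g_{w(1)}=\bar g-\eta D$ and $H_{w(1)}=\bar H-\frac\eta4I$. It follows that

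$$\psi(2)=-\eta\bar g-\eta g_{w(1)}+\eta^2H_{w(1)}\bar g=\bar\theta(2)-\tfrac14\eta^3\bar g.$$

The trajectory thus reproduces the centroid to second order. An order-$\eta$ change in the weights supplies $D$ because $D$ lies in the span of the gradients, a possibility that the condition $\sigma>0$ excludes.
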